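# A Short Derivation of the Complexity of Explanations in the Structural-Model Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiter and Lukasiewicz classified the complexity of Halpern and Pearl's explanations in recursive causal models, under the original definition of weak cause. In particular, for explicitly listed contexts, recognizing an explanation is $D^P_2$-complete and deciding whether one exists is $\Sigma^P_3$-complete. Both problems lie one level lower in binary models. We give a short, self-contained proof of their classification for listed and for succinct context sets, including the results on partial explanations and explanatory power. Only one causal model is constructed. It lets a formula prescribe, in every context, which subsets of a given set of variables are weak causes. Each lower bound then becomes an elementary argument about sets, the same for general and binary models. The method also shows that the existence problem for succinct context sets is $\Sigma^P_5$-complete, and $\Sigma^P_4$-complete in binary models.

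## 1 INTRODUCTION

Halpern and Pearl [7, 8] define explanations relative to the contexts that an agent considers possible. An explanation of an event is a minimal assignment to variables that the agent is unsure of, and that is a weak cause of the event in each of these contexts in which it holds.

**Example 1.1 (arsonists [7, 8])** A forest burns if either of two matches is dropped. An agent knows only that it has burned. "The first match was dropped" is an explanation. "Both matches were dropped" is not, since a part of it already suffices.

Eiter and Lukasiewicz [4, 5] determined the complexity of the associated computational problems. The lower bounds in [4] use five separate causal models, each built around a hardness result for weak causes from [3]. Each model must be analyzed under interventions, and adapted again for the binary case. The main verifications for the harder reductions are deferred to an extended report.

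The definition of explanation, however, uses little information about a model. It needs only the actual values and the weak causes in each context. We show that these data can be prescribed in advance, with enough freedom for all the reductions. The contributions are as follows.

- We construct one model in which the weak causes are the sets $Z$ with $p\in Z\subseteq T$, for prescribed pairs $(p,T)$ (Lemma 4.1). No other lower-bound argument mentions an intervention.
- We derive all the completeness theorems of [4, Section 4], together with their binary versions. No result of [3, 4, 5] is assumed.
- We prove that the existence problem for succinct context sets is $\Sigma^P_5$-complete. This is suggested, but not proved, in [4, Section 3.3].

The extension from contexts to *situations*, which [4] reports without a full definition or a proof, is not treated here.

## 2 PRELIMINARIES

Each variable $S$ has a finite domain $D(S)$. For a set $X$ of variables, $D(X)$ is the set of assignments to $X$. We write $x|Z$ for the restriction of $x$ to $Z$, and $xw$ for the union of assignments to disjoint sets.

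### 2.1 CAUSAL MODELS

A *causal model* $M=(U,V,F)$ has exogenous variables $U$, endogenous variables $V$, and for each $S\in V$ a function $F_S$ that determines $S$ from its parents. All models are *recursive*: $V$ is ordered so that parents precede their children. As in [4], the functions are evaluable in polynomial time. The model is *binary* if each endogenous variable has two values.

A *context* $u\in D(U)$ determines the *actual value* $X(u)$ of each $X\subseteq V$. Replacing the functions of a set $W\subseteq V$ by constants $w$ gives the *world* $w$, with values $X_w(u)$. By induction along the order, fixing further variables at the values they already have in a world changes nothing.

### 2.2 CAUSALITY

An *event* $\phi$ is a Boolean combination of *primitive events* $Y=y$. We write $\phi(u)$ if it holds under $u$, and $\phi_w(u)$ if it holds in the world $w$. For $X\subseteq V$, the assignment $X=x$ is a *weak cause* of $\phi$ under $u$ if:

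**AC1.** $X(u)=x$ and $\phi(u)$.

**AC2.** There are $W\subseteq V-X$, $w\in D(W)$ and $\bar x\in D(X)$ such that

- (a) $\neg\phi_{\bar xw}(u)$, and
- (b) $\phi_{xw\hat z}(u)$ for every $\hat Z\subseteq V-(X\cup W)$, where $\hat z=\hat Z(u)$.

We call $(W,w,\bar x)$ a *witness* and the variables of $V-(X\cup W)$ *free*. Condition (b) says that $\phi$ survives *resetting* any free variables to their actual values. The empty assignment is never a weak cause, since (a) and (b) would conflict.

**Throughout, $d=2$ in the general case and $d=1$ in the binary case.** The following upper bound is due to [3]. It is proved in the Appendix.

**Lemma 2.1** *Deciding whether $X=x$ is a weak cause of $\phi$ under $u$ is in $\Sigma^P_d$.*

### 2.3 EXPLANATION

Say that $u$ *refutes* $Z=z$ if $Z(u)=z$ but $Z=z$ is not a weak cause of $\phi$ under $u$. By Lemma 2.1, this is a $\Pi^P_d$ property. The assignment $X=x$ is an *explanation* of $\phi$ relative to $\mathcal C\subseteq D(U)$ if:

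**EX1.** $\phi(u)$ for all $u\in\mathcal C$.

**EX2.** No context in $\mathcal C$ refutes $X=x$.

**EX3.** For each $Z\subsetneq X$, some context in $\mathcal C$ refutes $Z=x|Z$.

**EX4.** $X=x$ is true in some context of $\mathcal C$ and false in another.

When the values are understood, we say that the set $Z$ is refuted, or is a weak cause.

### 2.4 PARTIAL EXPLANATION AND EXPLANATORY POWER

Assume EX1, and let $P$ be a probability function on $\mathcal C$. Let $\mathcal C^\phi_{X=x}$ be the largest subset of $\mathcal C$ relative to which $X=x$ is an explanation of $\phi$, if there is one. The *explanatory power* of $X=x$ is $P(\mathcal C^\phi_{X=x}\mid X=x)$. The assignment is an *$\alpha$-partial explanation* if its power is defined and at least $\alpha$. It is a *partial explanation* if its power is defined and positive.

Put
$$\mathcal C^*=\{u\in\mathcal C\mid u\text{ does not refute }X=x\}.$$
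The next observation is essentially [4, Lemma 4.3]. It is also proved in the Appendix.

**Lemma 2.2** *$\mathcal C^\phi_{X=x}$ is defined iff EX3 and EX4 hold relative to $\mathcal C^*$, and it then equals $\mathcal C^*$.*

### 2.5 COMPLEXITY CLASSES

A *$\Sigma_d$-formula* has the form $\exists a\,\forall b\,\gamma$, where $\gamma$ is propositional and may have further free variables. The tuple $b$ is empty if $d=1$. We use these standard facts [11, 13]:

- Truth of closed quantified Boolean formulas with $k$ alternating blocks is $\Sigma^P_k$-complete if the first block is existential, and $\Pi^P_k$-complete if it is universal.
- $\Sigma^P_k$ is closed under polynomially bounded existential quantification and under polynomially long conjunctions and disjunctions.
- A $\Sigma^P_d$ predicate on strings of a given length can be written as a $\Sigma_d$-formula in time polynomial in that length.

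The class $D^P_d$ consists of the conjunctions of a $\Sigma^P_d$ and a $\Pi^P_d$ problem, with $D^P=D^P_1$. Thus deciding $\Phi\wedge\neg\Psi$ for closed $\Sigma_d$-formulas is complete for it.

The classes $\mathrm P_\parallel^{\Sigma^P_d}$ and $\mathrm{FP}_\parallel^{\Sigma^P_d}$ contain the languages and functions computable in polynomial time with one round of parallel $\Sigma^P_d$ queries. Reductions between functions allow polynomial-time pre- and postprocessing [10]. Hence computing the truth values of a list of closed $\Sigma_d$-formulas is $\mathrm{FP}_\parallel^{\Sigma^P_d}$-complete.

The usual census argument [2, 9, 12], recalled in the Appendix, gives the following.

**Lemma 2.3** *Given closed $\Sigma_d$-formulas $\Phi_i,\Psi_i$ for $1\le i\le k$, deciding $\bigwedge_i(\Phi_i\vee\neg\Psi_i)$ is $\mathrm P_\parallel^{\Sigma^P_d}$-hard, even if $k\ge2$ and $\Phi_1$ is true.*

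## 3 OVERVIEW OF RESULTS

### 3.1 PROBLEM STATEMENTS

Every instance contains $M$, $X\subseteq V$, $\phi$ and $\mathcal C$. The probabilistic problems also receive a polynomial-time computable $P$, and assume EX1.

- **Explanation, Partial Explanation, $\alpha$-Partial Explanation:** given $x$ (and $\alpha$), decide whether $X=x$ is an explanation of the kind named.
- **Explanation Existence, $\alpha$-Partial Explanation Existence:** decide (given $\alpha$) whether some $Z=z$ with $Z\subseteq X$ is an explanation of the kind named.
- **Explanatory Power:** compute the power of a given partial explanation $X=x$.

The set $\mathcal C$ is listed in the input unless it is called *succinct*. A succinct set is given by a polynomial-time membership test.

### 3.2 MAIN RESULTS

**Main Theorem.** *For recursive causal models, each problem in Table 1 is complete for the class shown.*

**Table 1: Complexity of Explanations**

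| Problem | general case | binary case | Theorem |
|---|---|---|---|
| Explanation | $D^P_2$ | $D^P$ | 4.2 |
| Explanation Existence | $\Sigma^P_3$ | $\Sigma^P_2$ | 4.3 |
| Partial and $\alpha$-Partial Explanation | $\mathrm P_\parallel^{\Sigma^P_2}$ | $\mathrm P_\parallel^{\mathrm{NP}}$ | 4.4 |
| Explanatory Power | $\mathrm{FP}_\parallel^{\Sigma^P_2}$ | $\mathrm{FP}_\parallel^{\mathrm{NP}}$ | 4.4 |
| $\alpha$-Partial Explanation Existence | $\Sigma^P_3$ | $\Sigma^P_2$ | 4.5 |
| Explanation and Partial Explanation, succinct | $\Pi^P_4$ | $\Pi^P_3$ | 4.6 |
| Explanation Existence, succinct | $\Sigma^P_5$ | $\Sigma^P_4$ | 4.6 |

All rows but the last are the results of [4, Tables 1 and 2].

### 3.3 RESTRICTED CASES

As in [4], hardness holds for primitive events, and in the general case for endogenous variables with at most three values. In the succinct case it holds even for $\mathcal C=D(U)$.

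## 4 DERIVATION OF RESULTS

### 4.1 PRESCRIBING WEAK CAUSES

**Lemma 4.1** *Let $U$ and $X\ne\emptyset$ be disjoint sets of $\{0,1\}$-valued variables. Let $f\colon D(U)\to D(X)$ be given by propositional formulas. Let $R(u,p,T)$ be a $\Sigma_d$-formula whose free variables encode $u\in D(U)$, $p\in X$ and $T\subseteq X$.*

*One can construct in polynomial time a model $M=(U,V,F)$, with $X\subseteq V$ and domains of size at most $d+1$, and a primitive event $\phi$, with the following properties. For every $u$, we have $X(u)=f(u)$ and $\phi(u)$. For every $u$ and $Z\subseteq X$,*
$$Z=Z(u)\text{ is a weak cause of }\phi\text{ under }u\iff R(u,p,T)\text{ for some }p,T\text{ with }p\in Z\subseteq T.$$

**Proof.** Write $R=\exists a\,\forall b\,\gamma(u,p,T,a,b)$, with $b$ of length $m$. Let
$$V=X\cup A\cup\{E\}\cup B\cup\{Y\}.$$
The variables $B=\{B_1,\dots,B_m\}$ have domain $\{0,1,2\}$, and all others have domain $\{0,1\}$. The bits $A$ encode a triple $(p,T,a)$, in such a way that every value of $A$ denotes a triple and every triple occurs.

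We use two abbreviations, which are not variables of the model. In any world, $\Delta$ is the set of variables in $X$ whose values differ from those in $f(u)$. Further, $g=1$ if $p\in\Delta$, and $g=0$ otherwise. The equations are
$$X=f(u),\qquad A=0,\qquad E=0,\qquad B_j=E+g,$$
and $Y=1$ iff either $E=0$ or both of the following hold:

1. $X-T\subseteq\Delta$.
2. If $g=0$, then $B\in\{0,1\}^m$ and $\gamma(u,p,T,a,B)$. If $g=1$, then some $B_j\neq2$.

Let $\phi$ be $Y=1$. The model is recursive, and it is binary if $d=1$, since then $m=0$. The actual values are $E=0$, $B=0$ and $Y=1$. Thus AC1 holds for $z=Z(u)$, and only AC2 is at issue.

($\Leftarrow$) Let $p\in Z\subseteq T$, and let $a$ satisfy $\forall b\,\gamma$. Take $W=(X-Z)\cup A\cup\{E\}$. Let $w$ flip all of $X-Z$, write $(p,T,a)$ into $A$, and set $E=1$. Let $\bar z$ flip all of $Z$.

In the world $\bar zw$, we have $g=1$ and all $B_j=2$, so $Y=0$. In the world $zw$, condition 1 holds and $g=0$. Each $B_j$ is $1$, or $0$ if it is reset. Hence $Y=1$ under all resets.

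($\Rightarrow$) Let $(W,w,\bar z)$ be a witness. Then $Y=1$ in the world $zw$ and $Y=0$ in the world $\bar zw$, so $Y\notin W$. The variables of $(X-Z)\cup A\cup\{E\}$ have no endogenous parents, so they agree in the two worlds. In particular, both worlds have the same $(p,T,a)$, and both have $E=1$.

Condition 1 holds in $zw$, where $\Delta$ misses $Z$. Hence $Z\subseteq T$. Condition 1 therefore concerns only variables outside $Z$, and holds in $\bar zw$ too.

If $g$ agreed in the two worlds, so would $B$, and then $Y$. Thus $g$ differs. This means that $p\in Z$, with $g=0$ in $zw$ and $g=1$ in $\bar zw$.

By condition 2, no $B_j$ is $2$ in $zw$, while every $B_j$ is $2$ in $\bar zw$. So no $B_j$ lies in $W$, and all $B_j$ equal $1$ in $zw$. Resetting subsets of $B$ now produces every $b\in\{0,1\}^m$, and AC2(b) gives $\forall b\,\gamma(u,p,T,a,b)$. $\square$

From now on, a reduction only specifies $f$ and $R$, and EX1 is automatic. Named contexts are distinct bit strings. On unused strings, let $f=0$ and let $R$ be false.

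### 4.2 EXPLANATION

The first construction serves both Theorem 4.2 and Theorem 4.4. Given closed $\Sigma_d$-formulas $\Phi_i,\Psi_i$ for $1\le i\le k$, apply Lemma 4.1 to $X=\{X_1,\dots,X_k\}$ and the data in Table 2. The candidate explanation is $X=0$.

**Table 2: Contexts for the Recognition Problems**

| context | variables with value 1 | $R(u,p,T)$ | hence $Z$ is a weak cause iff |
|---|---|---|---|
| $u_i$ | none | $p=X_i$ and $\Phi_i$ | $X_i\in Z$ and $\Phi_i$ |
| $v_i$ | $X_i$ | $\Psi_i$ | $Z\neq\emptyset$ and $\Psi_i$ |

**Theorem 4.2** *Explanation is $D^P_d$-complete.*

**Proof.** EX1 and EX4 take polynomial time. By Lemma 2.1, EX2 is in $\Sigma^P_d$. So is the failure of EX3, which says that some proper subset satisfies EX2. This proves membership.

For hardness, take $k=2$ and $\mathcal C=\{u_1,v_2\}$. EX4 holds, and EX2 is equivalent to $\Phi_1$. Assume $\Phi_1$. Then $u_1$ refutes $\emptyset$ and $\{X_2\}$, but not $\{X_1\}$. The context $v_2$ refutes $\{X_1\}$ iff $\neg\Psi_2$. So $X=0$ is an explanation iff $\Phi_1\wedge\neg\Psi_2$. $\square$

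For the existence problems, let $L$ consist of $n\geq1$ pairs of variables $\{L_i,L_i'\}$. A *selection* is a set $\tau\subseteq L$ with exactly one member of each pair. Selections encode the truth assignments to $n$ propositional variables.

**Theorem 4.3** *Explanation Existence is $\Sigma^P_{d+1}$-complete.*

**Proof.** For membership, guess $Z=z$ and apply Theorem 4.2.

For hardness, we reduce from deciding $\exists\tau\,\neg\Psi(\tau)$, where $\tau$ ranges over selections and $\Psi$ is a $\Sigma_d$-formula. Apply Lemma 4.1 to $X=L\cup\{H\}$ and Table 3, and let $\mathcal C=\{u_0,\dots,u_n\}$.

**Table 3: Contexts for the Existence Problems**

| context | variables with value 1 | $R(u,p,T)$ | hence $Z$ is a weak cause iff |
|---|---|---|---|
| $u_0$ | $H$ | $T$ is a selection and $\Psi(T)$ | $\emptyset\ne Z\subseteq\tau$ for some $\tau$ with $\Psi(\tau)$ |
| $u_i$, $i\ge1$ | none | $p\in\{L_i,L_i'\}$ | $Z$ meets $\{L_i,L_i'\}$ |

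Suppose that $Z=z$ is an explanation. The variables of $L$ are $0$ in all contexts, so EX4 forces $H\in Z$ and $z=0$ on $Z\cap L$. Also $z(H)=0$, since otherwise $u_0$ refutes $Z=z$. An all-zero assignment to a set containing $H$ satisfies EX2 iff that set meets every pair. By EX3, therefore, $Z=\tau\cup\{H\}$ for a selection $\tau$.

Conversely, the all-zero assignment to any $\tau\cup\{H\}$ satisfies EX2 and EX4. Each proper subset other than $\tau$ misses a pair, and is refuted by the corresponding $u_i$. The subset $\tau$ can be refuted only by $u_0$, and this happens iff $\neg\Psi(\tau)$.

Hence an explanation exists iff $\exists\tau\,\neg\Psi(\tau)$. $\square$

### 4.3 PARTIAL EXPLANATION AND EXPLANATORY POWER

**Theorem 4.4** *Partial Explanation and $\alpha$-Partial Explanation are $\mathrm P_\parallel^{\Sigma^P_d}$-complete. Explanatory Power is $\mathrm{FP}_\parallel^{\Sigma^P_d}$-complete.*

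**Proof.** For membership, ask the following $\Sigma^P_d$ queries in parallel.

- For each $u\in\mathcal C$: is $u\in\mathcal C^*$?
- For each $0\le j\le|\mathcal C|$: are there $Z\subsetneq X$ and $j$ distinct contexts in $\mathcal C^*$, none of which refutes $Z=x|Z$?

The first answers give $\mathcal C^*$. The answer for $j=|\mathcal C^*|$ tells whether EX3 fails relative to $\mathcal C^*$. EX4 and $P(\mathcal C^*\mid X=x)$ then take polynomial time, and Lemma 2.2 applies.

For hardness, take an instance of Lemma 2.3, and let $\mathcal C$ consist of all $2k$ contexts of Table 2. For $X=0$ we have
$$\mathcal C^*=\{u_i\mid\Phi_i\text{ is true}\}\cup\{v_1,\dots,v_k\}.$$
EX4 holds relative to $\mathcal C^*$ because $\Phi_1$ is true.

If $\Phi_i\vee\neg\Psi_i$ holds, then every set omitting $X_i$ is refuted within $\mathcal C^*$, by $u_i$ or by $v_i$ respectively. If it fails, then nothing in $\mathcal C^*$ refutes the nonempty set $Z=X-\{X_i\}$. Indeed, $u_i\notin\mathcal C^*$, the set $Z$ is a weak cause under $v_i$ and under every $u_j\in\mathcal C^*$, and $Z(v_j)\neq0$ for $j\ne i$.

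So the power is defined iff $\bigwedge_i(\Phi_i\vee\neg\Psi_i)$. For uniform $P$ it is then at least $1/k$. With $\alpha=1/k$, this proves hardness of both decision problems.

For Explanatory Power, make $\Phi_1$ true and all $\Psi_i$ false. Let $P(u_i)=P(v_i)$ be proportional to $2^{i-1}$. Then $X=0$ is a partial explanation with power
$$\frac1{2^k-1}\sum_{i:\ \Phi_i\text{ true}}2^{i-1},$$
from which the truth values of $\Phi_2,\dots,\Phi_k$ can be read off. $\square$

**Theorem 4.5** *$\alpha$-Partial Explanation Existence is $\Sigma^P_{d+1}$-complete.*

**Proof.** For membership, guess $Z=z$ and apply Theorem 4.4. For hardness, use the instances of Theorem 4.3 with uniform $P$ and $\alpha=1$. By Lemma 2.2, power $1$ forces $\mathcal C^*=\mathcal C$, so the $1$-partial explanations are exactly the explanations. $\square$

### 4.4 SUCCINCT REPRESENTATION

**Theorem 4.6** *For succinct context sets, Explanation and Partial Explanation are $\Pi^P_{d+2}$-complete, and Explanation Existence is $\Sigma^P_{d+3}$-complete.*

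**Proof.** Membership of a context in $\mathcal C$ or in $\mathcal C^*$ is in $\Sigma^P_d$. For either set, "some context in it refutes $Z=z$" is therefore in $\Sigma^P_{d+1}$, and EX3 is in $\Pi^P_{d+2}$. EX1 and EX2 are in $\Pi^P_{d+1}$. EX4 is in $\Sigma^P_d$, as is the existence of $u\in\mathcal C^*$ with $X(u)=x$ and $P(u)>0$. With Lemma 2.2, this gives the first two upper bounds. Guessing $Z=z$ gives the third.

For hardness, let $\Psi(\tau,\rho,\sigma)$ be a $\Sigma_d$-formula. Here $\tau\subseteq L$ is a selection, $\rho$ is a subset of a new set $Q$ of variables, and $\sigma$ is a bit string. Put $X=L\cup Q\cup\{H\}$. For $N\subseteq X$, let $\Theta(N,\sigma)$ be the $\Sigma^P_d$ condition that

- $N=\tau\cup Q\cup\{H\}$ for some selection $\tau$, or
- $N=\tau\cup\rho$ for some selection $\tau$ and some $\rho\subseteq Q$ with $\Psi(\tau,\rho,\sigma)$.

Let $\mathcal C=D(U)$ consist of all triples $(h,N,\sigma)$ with $h\in\{0,1\}$ and $N\subseteq X$. In such a context, $H$ has value $h$ and the rest of $X$ has value $0$. Apply Lemma 4.1 with
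$$R:\qquad \text{if }p\in N\subseteq T,\text{ then }\Theta(N,\sigma).$$

Under $(h,N,\sigma)$, every nonempty $Z\neq N$ is a weak cause. To see this, take $T=Z$, and choose $p\in Z-N$ if possible. If that is impossible, then $N\not\subseteq T$, and any $p\in Z$ will do. A nonempty $N$ is itself a weak cause iff $\Theta(N,\sigma)$. Since $N$ and $\sigma$ vary independently of $h$, we obtain, for every $Z=z$ that is true in some context,
$$Z=z\text{ is refuted by some context}\iff\exists\sigma\,\neg\Theta(Z,\sigma).\tag{$*$}$$
For $Z=\emptyset$, both sides are true.

By EX4, an explanation contains $H$ and is $0$ elsewhere. By EX2 and $(*)$, its set of variables is some $Z_\tau=\tau\cup Q\cup\{H\}$. Conversely, any assignment to $Z_\tau$ that is $0$ outside $H$ satisfies EX2 and EX4. By $(*)$, the only proper subsets of $Z_\tau$ that can escape refutation are the sets $\tau\cup\rho$. Such an assignment is thus an explanation iff
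$$\forall\rho\,\exists\sigma\,\neg\Psi(\tau,\rho,\sigma).$$

For a fixed $\tau$, this condition is $\Pi^P_{d+2}$-hard. Since $\mathcal C^*=\mathcal C$ here, it also characterizes when the assignment is a partial explanation under uniform $P$. Deciding whether it holds for some $\tau$ is $\Sigma^P_{d+3}$-hard. $\square$

This completes the proof of the Main Theorem.

## 5 RELATED WORK AND CONCLUSION

The classification is due to Eiter and Lukasiewicz [4], whose journal version is [5]. Comparisons here refer to the constructions printed in [4]. Several ingredients are theirs:

- the three-valued variables $B_j=E+g$, which cannot belong to $W$ and whose resets simulate a universal quantifier [3];
- the normal form for binary witnesses in the proof of Lemma 2.1 [3];
- the use of two contexts for Explanation, and of paired variables and the tension between EX3 and EX4 for Explanation Existence [4];
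- the choice $\alpha=1$, the weights $2^{i-1}$, the encoding of quantifiers by subsets and contexts in the succinct case, and the outline of the upper bounds [4].

What is added is Lemma 4.1, which controls all subsets of $X$ in all contexts at once, and the reductions it permits. Causal models no longer have to be glued together, stripped of irrelevant variables, or rebuilt for the binary case. For example, the reduction for Explanation Existence in [4] uses $2n+3$ contexts and a purpose-built output equation. Here it is the two rows of Table 3.

The distinguished variable $p$ in Lemma 4.1 is in keeping with the result of [3] that minimal weak causes are singletons. Tractable classes of models are studied in [6]. Aleksandrowicz, Chockler, Halpern and Ivrii [1] treat causes under Halpern and Pearl's later definition, for which the binary case is no easier than the general one. We make no claim about that definition, or about models with a bounded number of parents per variable. Analogues of Lemma 4.1 in those settings would allow the same reductions to be reused.

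## A APPENDIX: PROOFS FOR SECTION 2

**Proof of Lemma 2.1.** AC1 takes polynomial time, and AC2 is an $\exists\forall$ condition with a polynomial-time matrix. This settles $d=2$.

For binary models, we claim that AC2 holds iff some $(W,w,\bar x)$ satisfies
$$\neg\phi_{\bar xw}(u),\qquad\phi_{xw}(u),\qquad S_{xw}(u)=S(u)\ \text{ for every free }S.$$
Such a triple is an NP certificate. It is a witness, since resets change nothing.

Conversely, take a witness with $W$ as large as possible. Suppose that $S_{xw}(u)\ne S(u)$ for some free $S$, and take the first such $S$ in the causal order. Add $S$ to $W$ with the value $s=S_{\bar xw}(u)$. This preserves (a). As $S$ is binary, there are two cases.

- If $s=S(u)$, the new instances of (b) are among the old ones.
- If $s=S_{xw}(u)$, note that all free variables before $S$ have their actual values in $xw$. So $S$ keeps the value $s$ under every reset of other free variables, and fixing it at $s$ has no effect.

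In both cases (b) is preserved, contradicting the choice of $W$. $\square$

**Proof of Lemma 2.2.** EX1 and EX2 hold relative to $\mathcal C^*$, and every $\mathcal C'\subseteq\mathcal C$ satisfying EX2 is contained in $\mathcal C^*$. EX3 and EX4 are preserved when contexts are added. Hence, if $X=x$ is an explanation relative to some $\mathcal C'\subseteq\mathcal C$, it is one relative to $\mathcal C^*\supseteq\mathcal C'$. $\square$

**Proof of Lemma 2.3.** Consider a polynomial-time machine that asks $r$ parallel $\Sigma^P_d$ queries on the given input. For $0\le j\le r$, form two $\Sigma^P_d$ statements.

- $\Phi_{j+2}$: more than $j$ of the queries are true.
- $\Psi_{j+2}$: there is a set of exactly $j$ queries, all true, such that the machine rejects when just these are answered "yes".

Let $t$ be the number of true queries. For $j<t$ the first statement is true, and for $j>t$ the second is false. For $j=t$ the first is false, and the second holds iff the machine rejects. With $\Phi_1$ and $\Psi_1$ true, the conjunction therefore holds iff the machine accepts. $\square$
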